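# Graphical decompositions of unfaithful Gaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imposing one conditional independence (CI) statement on a Gaussian directed acyclic graphical (DAG) model sometimes produces a finite union of DAG models. For a statement $i\perp\!\!\!\perp j\mid K$, Drton, Henckel, Hollering and Misra tied this to a covariance minor being a monomial in the parameters. That condition is sufficient but not necessary. We give a necessary and sufficient graphical criterion, checkable in polynomial time, with no restriction on the DAGs in the union. For unions of subgraph models we also give a polynomial-time criterion for statements $i\perp\!\!\!\perp J\mid K$. When both sides of the statement are sets, we show that both questions are hard for the universal theory of the reals.

## 1. Introduction

DAG models owe much of their usefulness to d-separation, which reads off every CI statement that a model entails [11]. General Gaussian CI models are far less tractable. Boege [2] proved their inference problem complete for $\forall\mathbb R$, the class of problems that reduce in polynomial time to the universal theory of the reals. This class contains coNP. A finite union of DAG models, by contrast, is still governed by d-separation, so it is useful to recognize such unions.

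The question arises naturally for violations of faithfulness, that is, for distributions in a DAG model that satisfy a CI statement not entailed by the graph. Their geometry has been studied through the hypersurfaces on which a partial correlation vanishes [6, 12, 16]. The defining polynomials have expansions in trek systems [7, 15], and in singly connected graphs the partial covariance factors along a path [13].

The closest work is that of Drton, Henckel, Hollering and Misra [8]. They state that the distributions satisfying $i\perp\!\!\!\perp j\mid K$ form a union of DAG models exactly when the corresponding minor is a monomial (Proposition 4.2), and they express this through d-connecting paths (Theorem 4.8). All our comparisons refer to the arXiv version of their paper. The monomial condition misses two phenomena. A factor of the minor may have few or no zeros in the real parameter space, and a DAG submodel need not come from a subgraph. In fact, the pieces of a decomposition can require incompatible orientations.

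Our main external tools are Chickering's theorem on inclusions of DAG models [4] and the structure of Markov equivalence classes [1, 17]. We also use the classical path expansion of a matrix inverse, which Jones and West [9] applied to undirected models, and a deletion of potential sinks in the spirit of Dor and Tarsi [5].

After the preliminaries in Section 2, we state the decomposition problem in Section 3 and describe the real zeros of a partial covariance. Section 4 contains the main result, Theorem 4.5, which decides when $i\perp\!\!\!\perp j\mid K$ yields a union of arbitrary DAG models. In Section 5 we characterize unions of subgraph models for $i\perp\!\!\!\perp J\mid K$. In Section 6 we prove that neither criterion has a polynomial-time extension to $I\perp\!\!\!\perp J\mid K$ unless $\mathrm P=\forall\mathbb R$.

## 2. Preliminaries

This section collects the known results that we use. Graph terminology is in Appendix A.

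Let $G=(V,E)$ be a DAG. The model $\mathcal M_G$ consists of the covariance matrices $\Sigma$ of the solutions of
$$X_w=\sum_{v\in\operatorname{pa}(w)}\lambda_{vw}X_v+\epsilon_w,\qquad w\in V,$$
where the $\epsilon_w\sim N(0,\omega_w)$ are independent and $\omega_w>0$. The parameters are regression coefficients and residual variances. They are therefore rational functions of $\Sigma$, and we use them as coordinates. The *support* $G_\Sigma$ is the spanning subgraph formed by the edges with nonzero coefficient.

The model has dimension $|V|+|E|$ and is cut out of the positive definite cone by polynomial equations. A statement $I\perp\!\!\!\perp J\mid K$ holds throughout $\mathcal M_G$ exactly when the d-separation $I\perp_GJ\mid K$ holds [11, 15]. Irreducibility has two consequences.

- **(I1)** A rational function that is not identically zero on a DAG model is nonzero on a dense subset of it.
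- **(I2)** Fix the variances and let the edge coefficients of $G$ range over an affine space. If finitely many DAG models cover this family, then one of them contains it.

We write $ijK$ for $\{i,j\}\cup K$. The following forms of d-connection are standard [11, 14].

**Lemma 2.1.** *Each of the following is equivalent to $i\not\perp_Gj\mid K$.*

1. *There is an* active walk *from $i$ to $j$: its colliders lie in $K$ and its non-colliders avoid $K$.*
2. *There is a walk from $i$ to $j$ whose colliders lie in $\operatorname{an}(ijK)$ and whose non-colliders avoid $K$.*
3. *The moral graph of $G[\operatorname{an}(ijK)]$ has a path from $i$ to $j$ that avoids $K$.*

Write $G\sim G'$ if $\mathcal M_G=\mathcal M_{G'}$. An edge is *reversible* if some $G'\sim G$ orients it differently. The connected components of the spanning subgraph of reversible edges are the *chain components*. They can be computed in polynomial time [3].

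**Theorem 2.2** ([1, 17]). *Two DAGs are equivalent exactly when they have the same skeleton and v-structures. In particular, a reversible edge lies in no v-structure. Moreover:*

1. *All edges inside a chain component are reversible, and the components can be ordered so that all other edges point forward.*
2. *All nodes of a chain component $\tau$ have the same set $\operatorname{pa}(\tau)$ of parents outside $\tau$.*
3. *The equivalent DAGs are exactly those obtained by orienting each chain component acyclically and without v-structures.*

An edge $v\to w$ is *covered* if $\operatorname{pa}(w)=\operatorname{pa}(v)\cup\{v\}$. Reversing it gives an equivalent DAG.

**Theorem 2.3** ([4, Theorem 4]). *If $\mathcal M_H\subseteq\mathcal M_G$, then $G$ arises from $H$ through a sequence of DAGs by covered edge reversals and edge additions.*

Thus equivalent DAGs are linked by covered reversals. If $\mathcal M_H$ has codimension one in $\mathcal M_G$, then $H\sim G'\setminus e$ for some $G'\sim G$ and some edge $e$.

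## 3. The Real Zeros of a Partial Covariance

For disjoint $I,J,K\subseteq V$, let $\mathcal M_{G,I\perp\!\!\!\perp J|K}$ be the set of $\Sigma\in\mathcal M_G$ that satisfy $I\perp\!\!\!\perp J\mid K$. We write $\mathcal M$ when the context is clear.

**Definition 3.1.** The statement is *graphical* over $G$ if $\mathcal M$ is a union of DAG models on $V$. It is *subgraphical* if the DAGs can be taken to be subgraphs of $G$. Equivalently, it is subgraphical if $I\perp_{G_\Sigma}J\mid K$ for every $\Sigma\in\mathcal M$.

**Problem 3.2.** *Decide from $G$ whether a given CI statement is graphical, and whether it is subgraphical.*

**Example 3.3.** If $G$ has edges $1\to2$ and $3\to4$, the minor for $1\perp\!\!\!\perp2\mid4$ is $\omega_1\lambda_{12}(\omega_3\lambda_{34}^2+\omega_4)$. It is not a monomial, but $\mathcal M=\mathcal M_{G\setminus1\to2}$.

If $G$ has edges $1\to3\to2$ and $1\to2$, the minor for $1\perp\!\!\!\perp2$ is $\omega_1(\lambda_{12}+\lambda_{13}\lambda_{32})$. Here $\mathcal M$ is the model of $1\to3\leftarrow2$, so the statement is graphical but not subgraphical.

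For $W\subseteq V$, let $\mathrm{PD}_W$ be the positive definite matrices indexed by $W$. We regard them as covariance matrices on $V$ by adjoining independent standard normal variables.

**Lemma 3.4.**

1. *Every DAG $H$ satisfies $\mathcal M_H\cap\mathrm{PD}_W=\mathcal M_{H[W]}$. Hence both properties in Definition 3.1 pass to induced subgraphs.*
2. *Deleting a sink outside $I\cup J\cup K$ changes neither property.*
3. *If the skeleton of $G$ is triangle-free, the two properties coincide.*

*Proof.* (1) If $X_v$ is independent of all other variables, the coefficients of all edges at $v$ vanish.

(2) One direction is (1). For the other, add the sink, with its parents in $G$, to each DAG of a decomposition.

(3) Let $\mathcal M_H\subseteq\mathcal M_G$. By Theorem 2.3 the skeleton of $H$ lies in that of $G$. For a path $x-z-y$ in $H$, the nodes $x,y$ are nonadjacent in $G$. Some set $S$ therefore d-separates them in $G$, and hence in $H$. In either graph, $z$ is a collider on this path exactly when $z\notin S$. So $H$ is equivalent to the subgraph of $G$ with the same skeleton. ∎

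Until the end of Section 4 we fix a statement $i\perp\!\!\!\perp j\mid K$ with $i\not\perp_Gj\mid K$. We work in the factor graph of the conditional density given $X_K$.

**Definition 3.5.** Let $\Gamma$ be the bipartite graph with nodes $\mathsf x_v$ for $v\notin K$ and $\mathsf f_w$ for $w\in V$, where $\mathsf x_v$ and $\mathsf f_w$ are adjacent if $v=w$ or $v\to w$. A *route* is a path $P$ from $\mathsf x_i$ to $\mathsf x_j$ such that $\Gamma-P$ has a matching covering all its $\mathsf x$-nodes.

Let $M$ be the matrix with rows $\mathsf f_w$ and columns $\mathsf x_v$ whose entries are $m_{vv}=\omega_v^{-1/2}$, $m_{wv}=-\lambda_{vw}\omega_w^{-1/2}$ for $v\to w$, and zero otherwise. For a path $P$ with $|P|$ edges, let $m^P$ be the product of the entries on its edges. Let $M_P$ be obtained from $M$ by deleting the rows and columns that lie on $P$.

**Proposition 3.6.** *On $\mathcal M_G$,*
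$$\sigma_{ij\cdot K}\,\det(M^TM)=\sum_{P\text{ a route}}(-1)^{|P|/2}\,m^P\det(M_P^TM_P).\tag{3.1}$$

*Proof.* The conditional covariance matrix given $X_K$ is $(M^TM)^{-1}$. This is the lower right block of the inverse of
$$N=\begin{pmatrix}\mathrm{Id}&M\\-M^T&0\end{pmatrix},$$
and $\det N=\det(M^TM)$. Expand the cofactor that gives the $(\mathsf x_i,\mathsf x_j)$ entry of $N^{-1}$. Each term consists of a path $P$ from $\mathsf x_i$ to $\mathsf x_j$ and a permutation of the other nodes. The terms with a given $P$ sum to $(-1)^{|P|}$ times the product of the entries of $N$ along $P$ times the complementary principal minor. That minor is $\det(M_P^TM_P)$. The length $|P|$ is even, and half of the steps use the block $-M^T$. Finally, if $P$ is not a route, then $M_P$ never has full column rank. ∎

**Corollary 3.7.** *If there are two routes, then $\{\Sigma\in\mathcal M:G_\Sigma=G\}$ is nonempty and has dimension $\dim\mathcal M_G-1$.*

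*Proof.* The symmetric difference of two routes $P,P'$ contains a cycle, and hence an edge $\mathsf x_v\mathsf f_w$ with $v\ne w$. We can therefore choose an open orthant of edge coefficients on which $(-1)^{|P|/2}m^P$ and $(-1)^{|P'|/2}m^{P'}$ have opposite signs.

Within this orthant, fix the entries of $M$ on $P$ and on a matching as in Definition 3.5, and let all other entries tend to zero. Only the term of $P$ survives in (3.1), and its limit is nonzero. The same holds for $P'$, so $\sigma_{ij\cdot K}$ takes both signs on the orthant. Join a small ball of parameters where it is positive to a translate where it is negative by parallel segments. Every segment contains a zero, so the zero set has codimension at most one. It is a proper algebraic subset because $i\not\perp_Gj\mid K$. ∎

Now suppose that $V=\operatorname{an}(ijK)$ and that there is exactly one route $P$. It has no chord, since a chord would skip an even number of consecutive nodes, and matching these in pairs would give a second route. In particular, $\mathsf x_v$ and $\mathsf f_v$ are consecutive whenever both lie on $P$.

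So $P$ traces a path $\pi$ from $i$ to $j$ in $G$, which we call the *spine*. Its non-colliders are the nodes $v$ with $\mathsf x_v\in P$, and they avoid $K$. By (3.1),
$$i\perp_{G\setminus e}j\mid K\qquad\text{for every edge }e\text{ of }\pi.\tag{3.2}$$

**Definition 3.8.** Let $c\notin K$ be a collider of $\pi$. Consider the directed paths that start at $c$ and meet $K$ at most in their last node. The *basin* $D_c$ is the set of their endpoints, including $c$. Let $g^c_v$ be the sum, over those paths that end at $v$, of the product of their edge coefficients. Put
$$\mathcal N_c=\{\Sigma\in\mathcal M_G: g^c_k=0\text{ for all }k\in D_c\cap K\}.$$

**Lemma 3.9.** *Suppose that $V=\operatorname{an}(ijK)$ and the route is unique.*

1. *The basin $D_c$ meets $\pi$ only in $c$.*
2. *Distinct basins are disjoint.*
3. *The two neighbors $a,a'$ of $c$ on $\pi$ are nonadjacent, and $c$ is their only common child.*
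4. *The set $\{c\}$ is a chain component. The set $D_c\setminus\{c\}$ is a union of chain components $\tau$, and for each of them $\operatorname{pa}(\tau)$ meets $D_c\setminus K$.*

*Proof.* For (1)–(3) we contradict (3.2) using Lemma 2.1(2).

(1) Let $c$ be the first collider, in a topological order, for which the claim fails. There is a directed path from $c$ to another node $v$ of $\pi$ with no inner node in $\pi\cup K$. Substitute it for the segment of $\pi$ between $c$ and $v$, and let $e$ be the discarded edge at $c$. The non-colliders of the new path avoid $K$.

Every collider $c'$ of $\pi$ is still an ancestor of $ijK$ in $G\setminus e$. Otherwise a shortest directed path from $c'$ to $ijK$ would use $e$, giving $c\in D_{c'}$ with $c'$ earlier than $c$. The only possible new collider is $v$. In that case the discarded segment begins with a directed path from $v$ to a collider of $\pi$, which is not $c$ by acyclicity. So $v$ is also an ancestor of $ijK$ in $G\setminus e$.

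(2) By (1), every node of a basin has a directed path to $K$ inside that basin, and this path uses no edge of $\pi$. If $d\in D_c\cap D_{c'}$, replace the segment between $c$ and $c'$ by $c\to\cdots\to d\leftarrow\cdots\leftarrow c'$.

(3) If $a\to a'$, or if $a\to z\leftarrow a'$ with $z\ne c$, use this in place of $a\to c\leftarrow a'$. Deleting $a\to c$ creates no new sink, so all nodes remain ancestors of $ijK$. The case $a'\to a$ is symmetric.

(4) The edges of the v-structure $a\to c\leftarrow a'$ are not reversible. So every node in the chain component of $c$ is a common child of $a,a'$, and the component is $\{c\}$. If another component $\tau$ meets $D_c$, a path as in Definition 3.8 enters $\tau$ from a node of $\operatorname{pa}(\tau)\cap(D_c\setminus K)$. That node is a parent of every node of $\tau$, so $\tau\subseteq D_c$. ∎

**Proposition 3.10.** *Under the assumptions of Lemma 3.9,*
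$$\mathcal M=\bigcup_{e\in\pi}\mathcal M_{G\setminus e}\ \cup\ \bigcup_c\mathcal N_c,$$
*where $c$ ranges over the colliders of $\pi$ outside $K$.*

*Proof.* By (3.1), $\sigma_{ij\cdot K}=0$ exactly when an edge of $\pi$ has coefficient zero or $M_P$ has a nonzero kernel vector $z$. Extend $z$ by zero to $K$ and to the non-colliders of $\pi$. The kernel equations are $z_v=\sum_u\lambda_{uv}z_u$ for all $v$ with $\mathsf f_v\notin P$.

By Lemma 3.9(1) and (2), the equations with $v\notin\pi\cup K$ say that $z_v=z_cg^c_v$ on each $D_c\setminus K$ and that $z_v=0$ elsewhere. The equations with $v\in\pi$ then hold automatically, since no node of $\pi$ has a parent in any $D_c\setminus K$. The remaining nontrivial equations are $z_cg_k^c=0$ for $k\in D_c\cap K$. A nonzero solution thus exists exactly when $\Sigma$ lies in some $\mathcal N_c$. ∎

## 4. Unions of Graphical Models

The description above settles the case of subgraphs. By Lemma 3.4(2), the assumption $V=\operatorname{an}(ijK)$ loses nothing.

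**Theorem 4.1.** *Let $V=\operatorname{an}(ijK)$. Then $i\perp\!\!\!\perp j\mid K$ is subgraphical if and only if there is exactly one route and, in every basin $D_c$, each node other than $c$ has exactly one parent in $D_c\setminus K$.*

*Proof.* If the conditions hold, each $g^c_k$ is a monomial. Proposition 3.10 then writes $\mathcal M$ as a union of subgraph models.

Conversely, let the statement be subgraphical. The route is unique by Corollary 3.7. Suppose $w\in D_c$ has two parents $u,u'\in D_c\setminus K$. Put coefficient one on the edges of $\pi$, of directed paths from $c$ to $u$ and $u'$ in $D_c\setminus K$, and of shortest directed paths to $K$ from $w$ and from the other colliders of $\pi$. Set $\lambda_{uw}=g^c_{u'}$ and $\lambda_{u'w}=-g^c_u$, and set all other coefficients to zero. The resulting $\Sigma$ lies in $\mathcal N_c\subseteq\mathcal M$, although $\pi$ is d-connecting in $G_\Sigma$. This is a contradiction. ∎

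For arbitrary DAGs we first simplify $G$.

**Definition 4.2.** The DAG $G$ is *reduced* if

- no node outside $ijK$ is a sink of a DAG equivalent to $G$, and
- $G$ has no covered edge $v\to k$ with $v\notin K$ and $k\in K$.

A *reduction* of $G$ is obtained by deleting nodes that violate the first condition, one at a time, and then reversing edges that violate the second, one at a time.

Reversals preserve the first condition and lower the number of edges from $V\setminus K$ to $K$, so the process ends in a reduced DAG. Since $G\sim G'$ implies $G-v\sim G'-v$, Lemma 3.4(2) shows that reduction does not affect whether the statement is graphical. It also preserves $i\not\perp_Gj\mid K$.

The next lemma shows that, in a reduced DAG, every DAG model of codimension one inside $\mathcal M$ is a subgraph model.

**Lemma 4.3.** *Let $G$ be reduced and $G'\sim G$. If $e$ is an edge of $G'$ with $i\perp_{G'\setminus e}j\mid K$, then $G'\setminus e$ is equivalent to the DAG obtained from $G$ by deleting the edge with the same ends.*

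*Proof.* Write $e$ as $x\to y$ in $G'$. Every active walk from $i$ to $j$ in $G'$ uses $e$, so $x\notin K$. By Theorem 2.2 it suffices to show that $x,y$ have the same common children in $G$ and $G'$.

*Step 1. If $z$ is a common child in $G'$, then $y\in K$ and $z$ is a common child in $G$.*

All sinks of $G'$ lie in $ijK$, and deleting $e$ creates no new sink. By Lemma 2.1(3), the moral graph of $G'$ has a path from $i$ to $j$ avoiding $K$, while that of $G'\setminus e$ has none. The moral edge $xy$ survives because of $z$. So the path loses an edge $xx'$, where $x'\notin K$ is another parent of $y$. If $y\notin K$, every such edge could be replaced by $x-y-x'$. Hence $y\in K$.

Since $xx'$ is lost, $x'$ is neither adjacent to $x$ nor a parent of $z$. By acyclicity it is not a child of $z$. Thus $x\to y\leftarrow x'$ is a v-structure, while $x'\to y\to z$ has nonadjacent ends and is not one. It follows that $x\to y\to z$ in $G$, and so $x\to z$ in $G$.

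*Step 2. If $z$ is a common child in $G$ but not in $G'$, then $z\in K$ and $y\notin K$.*

In $G'$ we must have $z\to y$, so $y$ and $z$ lie in one chain component $\tau$. Take an active walk from $i$ to $j$ in $G'$ with the fewest traversals of $e$, and fix one traversal. Starting from $y$ along $e$, follow the walk against the arrows for as long as possible, stopping on leaving $\tau$. The nodes met after $y$ avoid $K$. Call the last one $w$. Either $w\in\operatorname{pa}(\tau)$, or $w\in\tau$ and the walk has no arrowhead at this occurrence of $w$. Note also that a shortest path within any subset of $\tau$ has no colliders, because $\tau$ contains no v-structure.

Suppose $z\notin K$. If $w\in\operatorname{pa}(\tau)$, replace the stretch from $w$ to $y$ by $w\to z\to y$. If $w\in\tau$, then $w$ is connected to $z$, by way of $x$, within $\tau\setminus(K\cup\{y\})$. Replace the stretch by a shortest such path followed by $z\to y$.

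Suppose instead that $y,z\in K$. Then $y$ is a collider $x\to y\leftarrow x'$ of the walk. Define $w'$ on the side of $x'$ in the same way as $w$, and replace the stretch between $w$ and $w'$ as follows.

- If both lie in $\operatorname{pa}(\tau)$, use $w\to z\leftarrow w'$.
- If exactly one lies in $\operatorname{pa}(\tau)$, use the edge from it to the other.
- If both lie in $\tau$, then $x,x'\in\tau$ are equal or adjacent. So $w,w'$ are connected within $\tau\setminus K$, and we use a shortest such path.

In every case the new walk is active and traverses $e$ less often, a contradiction.

*Step 3. No node as in Step 2 exists.*

Otherwise $y\notin K$, so by Step 1 the nodes $x,y$ have no common child in $G'$. Every common neighbor of $x,y$ is then a parent of $y$ in $G'$. Let $z$ be the first common child in a topological order of $G$. By Step 2, $z\in K$ and the edge $yz$ is reversible. Write $r\to s$ for the edge between $x$ and $y$ in $G$. We show that $s\to z$ is covered in $G$, which contradicts Definition 4.2.

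Let $q\ne r$ be a parent of $s$ in $G$. Either $q$ is a common neighbor of $x,y$, or $r\to s\leftarrow q$ is a v-structure, which forces $s=y$. In both cases $q\to y$ in $G'$. As $yz$ lies in no v-structure, $q$ is adjacent to $z$. By acyclicity $q\to z$ in $G$.

Let $q\notin\{r,s\}$ be a parent of $z$ in $G$. As $yz$ lies in no v-structure, $q$ is adjacent to $y$. If $q$ is also adjacent to $x$, then it is not a common child by the choice of $z$, so $q\to s$. Otherwise $x\to z\leftarrow q$ is a v-structure. Then $q\to z\to y$ in $G'$, so $x\to y\leftarrow q$ is a v-structure too. Hence $s=y$ and $q\to s$ in $G$. ∎

The sets $\mathcal N_c$ can have any codimension and need a different argument. Under the assumptions of Lemma 3.9, fix $c$ and write $D=D_c$. Let $\theta_v$ be the total effect of $c$ on $v$, so that
$$\theta_c=1,\qquad\theta_v=\sum_u\lambda_{uv}\theta_u\quad(v\ne c).$$
Since $\theta_v=\sigma_{vc\cdot\operatorname{pa}(c)}/\sigma_{cc\cdot\operatorname{pa}(c)}$, this is the same function of $\Sigma$ for all DAGs in which $c$ has the same parents. By Lemma 3.9(4), these include all $G'\sim G$.

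For $T$ with $c\in T\subseteq D\setminus K$, put
$$\mathcal N(T)=\{\Sigma\in\mathcal M_G:\theta_v=0\text{ for all }v\notin T\}.$$
Then $\mathcal N(D\setminus K)=\mathcal N_c$. Indeed, if all $g^c_k$ vanish, splitting directed paths at their first node in $K$ gives $\theta=g^c$. If not, the first $k\in K$ with $g_k^c\ne0$ has $\theta_k=g^c_k\neq0$.

Call $T$ *good* if $\mathcal N(T)$ is a union of DAG models. Call it *rooted* if each of its nodes is reached from $c$ by a directed path inside $T$. By Theorem 2.2(2), such a path can be shortened to visit each chain component at most once. Being rooted is therefore the same in all $G'\sim G$.

**Lemma 4.4.** *Let $T$ be rooted and good. Then there is $G'\sim G$ in which every node outside $T$ has at most one parent in $T$. If $u\in T\setminus\{c\}$ has a child outside $T$ in this $G'$, then $T\setminus\{u\}$ is good.*

*Proof.* Call a node *crowded* if it lies outside $T$ and has at least two parents in $T$. Choose $G'\sim G$ with the fewest crowded nodes. Suppose there is one, and take a crowded node $s$ with no other crowded ancestor.

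Put $A=\operatorname{an}_{G'}(s)$ and $T_1=T\cap A$. Let $F$ be $G'[A]$ with all edges from $T_1$ to $A\setminus(T_1\cup\{s\})$ deleted. Since $T$ is rooted, the set of descendants of $c$ in $F$ is $\Delta=T_1\cup\{s\}$. Lemma 3.9(3) remains true in $F$. As in the proof of Lemma 3.9(4), $\{c\}$ is therefore a chain component of $F$, and $\Delta$ is a union of chain components of $F$.

By Lemma 3.4(1), the set $\mathcal N'=\mathcal N(T)\cap\mathrm{PD}_A$ is a union of DAG models. Let $O$ be the open set on which $\theta_u\neq0$ for all $u\in T_1$. If $u\to v$ is a deleted edge, then $v$ is not crowded, so $0=\theta_v=\lambda_{uv}\theta_u$ on $\mathcal N'$. Hence
$$\mathcal N'\cap O=\mathcal M_F\cap O\cap\Big\{\sum_{u\in T_1}\lambda_{us}\theta_u=0\Big\}.$$
The set $\mathcal M_F\cap O$ is nonempty, and the last equation can be solved for one $\lambda_{us}$. So $\mathcal N'\cap O$ has dimension $\dim\mathcal M_F-1$. Some DAG model $\mathcal M_H\subseteq\mathcal N'$ meets $O$ in a set of this dimension. By (I1), $\mathcal M_H$ is contained in $\mathcal M_F$ and has codimension one there.

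By Theorem 2.3, $H\sim F'\setminus e$ for some $F'\sim F$. The descendants of $c$ in $F'\setminus e$ are the nodes $v$ with $\theta_v\not\equiv0$ on $\mathcal M_H$, that is, the nodes of $T_1$. Therefore $s$ has at most one parent in $T_1$ in $F'$.

Pass from $F$ to $F'$ by covered reversals. Each takes place within a chain component and changes only the parent sets of its two ends. So the reversals inside $\Delta$ can be performed on their own. The nodes of $\Delta$ have the same parents in $F$ as in $G'$, so these also form a sequence of covered reversals in $G'$. After them $s$ is not crowded, and no other node outside $T$ has changed its parents. This contradicts the choice of $G'$.

For the second claim, let $u\to b$ in $G'$ with $b\notin T$. Then $\lambda_{ub}\theta_u=0$ on $\mathcal N(T)$. Given $\Sigma\in\mathcal N(T\setminus\{u\})$, varying $\lambda_{ub}$ leaves $\theta$ unchanged. By (I2), the resulting line lies in one DAG model $\mathcal M_H\subseteq\mathcal N(T)$. On this model $\lambda_{ub}\not\equiv0$, so $\theta_u\equiv0$ by (I1). Thus $\Sigma\in\mathcal M_H\subseteq\mathcal N(T\setminus\{u\})$. ∎

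We can now prove the main result.

**Theorem 4.5.** *Let $i\not\perp_Gj\mid K$. Then $\mathcal M_{G,i\perp\!\!\!\perp j|K}$ is a union of DAG models if and only if one, equivalently every, reduction of $G$ has the following properties.*

1. *There is exactly one route.*
2. *For every basin $D_c$ and every chain component $\tau\subseteq D_c\setminus\{c\}$, exactly one node of $\operatorname{pa}(\tau)$ lies in $D_c\setminus K$.*
3. *For every such $\tau$, each node of $\tau\setminus K$ is simplicial in $\tau$.*

*Proof.* We may replace $G$ by any reduction. Then $V=\operatorname{an}(ijK)$.

*Sufficiency.* By Proposition 3.10, it is enough to place each $\Sigma\in\mathcal N_c$ in a DAG model contained in $\mathcal N_c$. Let $T=\{v:\theta_v\ne0\}\subseteq D_c\setminus K$. Reorient each chain component $\tau\subseteq D_c\setminus\{c\}$ by keeping the order of $\tau\setminus T$ and putting $\tau\cap T$ last. By (3) this creates no v-structure, so it gives a DAG $G'\sim G$.

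By (2), each $v\notin T$ has at most one parent $u\in T$ in $G'$. For such a parent, $0=\theta_v=\lambda_{uv}\theta_u$, so $\lambda_{uv}=0$. Let $H$ be $G'$ without the edges from $T$ to $V\setminus T$. Then $\Sigma\in\mathcal M_H\subseteq\mathcal N(T)\subseteq\mathcal N_c$.

*Necessity of (1).* Let the statement be graphical, and suppose there are two routes. By Corollary 3.7, some model $\mathcal M_H$ of the decomposition has codimension one and contains a point with support $G$. By Theorem 2.3 and Lemma 4.3, $H\sim G\setminus e$ for an edge $e$ of $G$. Then $\lambda_e=0$ on $\mathcal M_H$, a contradiction.

*Necessity of (2) and (3).* Fix $c$ and write $D=D_c$. We first show that $D\setminus K$ is good. Given $\Sigma\in\mathcal N_c$, keep the variances and the coefficients of edges with tail in $D\setminus K$, and vary all other coefficients. This affine space lies in $\mathcal N_c$, so by (I2) it lies in one DAG model $\mathcal M_H\subseteq\mathcal M$. By Lemma 3.9, the nonzero polynomial
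$$\prod_{e\in\pi}\lambda_e\ \prod_{c'\ne c}\ \sum_{k\in D_{c'}\cap K}(g_k^{c'})^2$$
involves none of the fixed coefficients. It is therefore not identically zero on $\mathcal M_H$. Proposition 3.10 and (I1) give $\Sigma\in\mathcal M_H\subseteq\mathcal N_c$, as required.

List the chain components in $D\setminus\{c\}$ in topological order as $\tau_1,\dots,\tau_m$, and put
$$T_r=(\{c\}\cup\tau_1\cup\dots\cup\tau_r)\setminus K.$$
By Lemma 3.9(4), $\operatorname{pa}(\tau_r)$ meets $T_{r-1}$ for every $r$. So $T_{r-1}\cup Q$ is rooted for every $Q\subseteq\tau_r\setminus K$. We know that $T_m$ is good. Assuming that $T_r$ is good, we show that $T_{r-1}$ is good and that $\tau_r$ satisfies (2) and (3). Downward induction then finishes the proof.

Let $Q_0$ be the set of nodes of $\tau_r\setminus K$ with no child outside $\tau_r$. Every other node of $\tau_r\setminus K$ has a child outside $T_r$ in all $G'\sim G$. By Lemma 4.4 these nodes can be removed one at a time, so $T_{r-1}\cup Q$ is good whenever $Q_0\subseteq Q\subseteq\tau_r\setminus K$.

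Apply Lemma 4.4 to $T_{r-1}\cup Q_0$. The nodes of $\tau_r\setminus Q_0$ already have a parent in $T_{r-1}$, so in the resulting $G'$ they have none in $Q_0$. A sink of $G'[Q_0]$ would thus be a sink of $G'$. It would lie outside $ijK$ by Lemma 3.9(1), which is impossible because $G$ is reduced. Hence $Q_0=\emptyset$, and all the sets $T_{r-1}\cup Q$ are good.

Lemma 4.4 with $Q=\emptyset$ now gives (2). With $Q=\{u\}$ it gives an equivalent DAG in which all neighbors of $u$ in $\tau_r$ are parents of $u$. Since $\tau_r$ contains no v-structure, these neighbors are pairwise adjacent. This is (3). ∎

**Corollary 4.6.** *Whether $i\perp\!\!\!\perp j\mid K$ is graphical, and whether it is subgraphical, can be decided in polynomial time.*

*Proof.* By Theorem 2.2, a node is a sink of an equivalent DAG exactly when it is simplicial in its chain component and has no child outside it. So a reduction can be computed in polynomial time. Given the spine, the conditions on basins are checked directly.

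It remains to find a route and test uniqueness. A nonzero term of the cofactor in Proposition 3.6 is a path together with a cover of the other nodes by loops at $\mathsf f$-nodes and even cycles. Such a cover exists exactly when the path is a route. Finding a route in $\Gamma$, or in any spanning subgraph of $\Gamma$, is therefore a bipartite perfect matching problem.

Let $P$ be a route. If $P'$ is another, consider the edge of $P$ that leaves the node where they first diverge. Neither $P'$ nor its matching uses this edge. So $P$ is unique exactly when deleting any one of its edges from $\Gamma$ leaves no route. ∎

**Example 4.7.** Let $K=\{k,k'\}$ and let $G$ have the edges
$$i\to c\leftarrow j,\qquad c\to u\to w,\qquad c\to w,\qquad w\to k,\qquad u\to k'.$$
This DAG is reduced and has one route, with spine $i\to c\leftarrow j$. Its only nontrivial chain component is $\{u,w\}$, so Theorem 4.5 shows that $i\perp\!\!\!\perp j\mid K$ is graphical.

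The set $\mathcal N_c$ is given by $\lambda_{uk'}\theta_u=\lambda_{wk}\theta_w=0$. Its component $\{\lambda_{uk'}=\theta_w=0\}$ is a DAG model with the v-structure $c\to u\leftarrow w$. Its component $\{\theta_u=\lambda_{wk}=0\}$ has the v-structure $c\to w\leftarrow u$. Both are irreducible components of $\mathcal M$, so both occur in every decomposition. Hence no single DAG contains all the pieces as subgraphs.

**Example 4.8.** Let $G$ have the edges $j\to i\to k$ and $i\leftarrow u\to k$, with $K=\{k\}$. This DAG is reduced, and $j\to i$ is the only d-connecting path. There are nevertheless two routes, $\mathsf x_i\mathsf f_i\mathsf x_j$ and $\mathsf x_i\mathsf f_k\mathsf x_u\mathsf f_i\mathsf x_j$. So $i\perp\!\!\!\perp j\mid k$ is not graphical.

## 5. Statements With One Set-Valued Side

We now extend Theorem 4.1 to $i\perp\!\!\!\perp J\mid K$, the form taken by local Markov statements. For $j\in J$, let $G_j=G-(J\setminus\{j\})$. Testing each $G_j$ is not enough, but there is only one further obstruction.

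**Definition 5.1.** A *relay* is a set $Y\subseteq V$ containing $i$ such that

- every node of $Y\setminus(K\cup\{i\})$ has a child in $Y$, and
- $G[Y]$ is connected after all edges with tail in $J\cup K$ are removed.

A union of relays is a relay. The largest one is found by starting from $V$ and repeatedly discarding nodes that violate the first condition or are not connected to $i$ in the sense of the second.

**Theorem 5.2.** *The statement $i\perp\!\!\!\perp J\mid K$ is subgraphical over $G$ if and only if no relay meets $J$ and $i\perp\!\!\!\perp j\mid K$ is subgraphical over $G_j$ for every $j\in J$. This can be decided in polynomial time.*

*Proof.* Consider the following system in $\xi,\eta\in\mathbb R^V$, with $\xi_K=0$:
$$\xi_w-\sum_v\lambda_{vw}\xi_v=\omega_w\eta_w\quad(w\in V),\qquad\eta_v-\sum_w\lambda_{vw}\eta_w=\delta_{vi}\quad(v\notin K).\tag{5.1}$$
Eliminating $\eta$ shows that $M^TM\xi_{V\setminus K}$ is the $i$th unit vector. So the solution is unique and has $\xi_v=\sigma_{vi\cdot K}$. In particular, $\Sigma\in\mathcal M$ exactly when $\xi_J=0$.

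We claim that some $\Sigma\in\mathcal M$ has $\eta_J\ne0$ if and only if some relay meets $J$.

Let $\Sigma\in\mathcal M$. Let $Y$ be the smallest set that contains $i$ and the support of $\eta$ and is closed under adding parents outside $J\cup K$. By (5.1) it satisfies the first condition of Definition 5.1. Suppose the graph in the second condition has a component $C$ not containing $i$. Then $\eta$ is nonzero somewhere on $C$. Every edge $v\to w$ with $\xi_v\eta_w\ne0$ belongs to that graph, so
$$0<\sum_{w\in C}\omega_w\eta_w^2=\sum_{w\in C}\eta_w\Big(\xi_w-\sum_v\lambda_{vw}\xi_v\Big)=\sum_{v\in C}\xi_v\Big(\eta_v-\sum_w\lambda_{vw}\eta_w\Big)=0.$$
This is impossible. So $Y$ is a relay, and it meets $J$ if $\eta_J\neq0$.

Conversely, let $Y$ be a relay that meets $J$, and put $U=Y\setminus(J\cup K)$. The nodes $\mathsf x_v$ ($v\in U$) and $\mathsf f_w$ ($w\in Y$) induce a connected subgraph of $\Gamma$. Within it, send a flow of size $1/|Y|$ from $\mathsf x_i$ to each $\mathsf f_w$. The net flows $\varphi_{vw}$ from $\mathsf x_v$ to $\mathsf f_w$ satisfy
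$$\sum_w\varphi_{vw}=\delta_{vi}\quad(v\in U),\qquad\sum_v\varphi_{vw}>0\quad(w\in Y).$$
We may also assume that $\varphi_{vv}\ne0$ for all $v\in U$. If $v$ has a child $w\in Y$, shift a small amount from $\varphi_{vw}$ to $\varphi_{vv}$. Otherwise $v=i$ and $\varphi_{ii}=1$.

Let $(\xi_v,\eta_v)$ be $(1,\varphi_{vv})$ on $U$, $(0,1)$ on $Y\setminus U$, and $(0,0)$ outside $Y$. For $w\in Y$ and its parents $v\in U$, set
$$\lambda_{vw}=-\varphi_{vw}/\eta_w,\qquad\omega_w=\eta_w^{-2}\sum_{u}\varphi_{uw}.$$
For each $j\in Y\cap J$, choose one child $w\in Y$ and set $\lambda_{jw}=1/\eta_w$. Set all other coefficients to zero and all other variances to one. Then (5.1) holds with $\xi_J=0$ and $\eta_J\ne0$, which proves the claim.

Now suppose the statement is subgraphical. The condition on the $G_j$ follows from Lemma 3.4(1). Let $\Sigma\in\mathcal M$ and $j\in J$. If a parent $v$ of $j$ in $G_\Sigma$ had $\xi_v\ne0$, there would be an active walk in $G_\Sigma$ from $i$ to $v\notin K$, and it would extend to $j$. Hence $\eta_j=0$ by (5.1). By the claim, no relay meets $J$.

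Finally, suppose both conditions hold and let $\Sigma\in\mathcal M$. By the claim, $\xi_J=\eta_J=0$. So the restriction of $(\xi,\eta)$ solves (5.1) for each $G_j$ with the restricted parameters. These parameters therefore satisfy $i\perp\!\!\!\perp j\mid K$, and $K$ d-separates $i$ from $j$ in their support. A shortest active walk from $i$ to $J$ in $G_\Sigma$ would meet $J$ only at its end, and so would lie in one of these supports. Thus $i\perp_{G_\Sigma}J\mid K$. The running time follows from Corollary 4.6. ∎

**Example 5.3.** Let $J=\{j_1,j_2\}$ and $K=\{k\}$, and let $G$ have the edges
$$i\leftarrow v\to j_1\leftarrow u\to j_2,\qquad j_1\to j_2\to k\leftarrow i.$$
Each $G_j$ has one route and no basin, so both elementary statements are subgraphical. But $V$ is a relay, so $i\perp\!\!\!\perp J\mid k$ is not.

## 6. Arbitrary Statements

When both sides are sets, a single CI statement can encode an arbitrary problem of real feasibility. As in Boege's hardness proof for general Gaussian inference [2], we start from planar incidence geometry. The additional difficulty is that any one cancellation must force a solution of the whole system. A cyclic order achieves this.

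**Definition 6.1.** An *orthogonality system* consists of a finite cyclically ordered set $S$ with successor map $s\mapsto s^+\neq s$, sets $A_s,B_s\subseteq S$ with $A_s\cap B_s=\{s,s^+\}$, and a set $Z\subseteq S\times S$ containing the diagonal. A *solution* is a family of vectors $p_s,q_s\in\mathbb R^S$, supported in $A_s$ and $B_s$ respectively, with
$$p_s(s)\,q_s(s)\ne0\quad(s\in S),\qquad p_s\cdot q_t=0\quad((s,t)\in Z).$$

We use the theorem that real representability of a rank three matroid, given by its bases, is complete for $\exists\mathbb R$, the class of complements of problems in $\forall\mathbb R$ [10].

**Lemma 6.2.** *Solvability of orthogonality systems is $\exists\mathbb R$-hard.*

*Proof.* Take a matroid of rank three. Call its elements *rows* and its two-element subsets *columns*. For a row $g$ and a column $h$, introduce a *cell* $[g,h]$ if $\{g\}\cup h$ is a basis. The matroid is representable exactly when there are $\alpha_g,\beta_h\in\mathbb R^3$ with
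$$\alpha_g\cdot\beta_h\ne0\iff[g,h]\text{ is a cell}.\tag{6.1}$$
Indeed, given a representation $\alpha$, take cross products for the $\beta_h$. Conversely, assume (6.1). A basis and its three pairs give an invertible diagonal matrix of inner products, so its vectors $\alpha_g$ are independent. Any other triple lies in the span of an independent pair $h$, so its vectors are orthogonal to $\beta_h\ne0$ and are dependent.

Let $S$ consist of three indices $o_1,o_2,o_3$, the rows, the columns and the cells, arranged cyclically with two dummy indices after each of them. The *list* of a row $g$ is $g^+$ followed by the cells in that row. The list of a column $h$ is $h^+$ followed by the cells in that column. Start with $A_s=B_s=\{s,s^+\}$ and $Z$ equal to the diagonal, and enlarge them as follows.

- For each row $g$, add $o_1,o_2,o_3$ and the list of $g$ to $A_g$. For consecutive $s,s'$ in this list, add $s'$ to $B_s$ and $(g,s)$ to $Z$.
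- For each column $h$, add $o_1,o_2,o_3$ and the list of $h$ to $B_h$. For consecutive $s,s'$ in this list, add $s'$ to $A_s$ and $(s,h)$ to $Z$.
- Add $(g,h)$ to $Z$ for every row $g$ and column $h$.

Both $A_s$ and $B_s$ grow only if $s$ is a cell, and then they receive different cells. So $A_s\cap B_s=\{s,s^+\}$ still holds.

In a solution, the equation for $(g,g)$ gives $p_g(g^+)\ne0$. For consecutive $s,s'$ in the list of $g$, the equation for $(g,s)$ is
$$p_g(s)q_s(s)+p_g(s')q_s(s')=0.$$
So $p_g$ is nonzero on the whole list of $g$. Likewise $q_h$ is nonzero on the list of $h$. Let $\alpha_g,\beta_h$ be the restrictions of $p_g,q_h$ to $o_1,o_2,o_3$. The only other index in $A_g\cap B_h$ is the cell $[g,h]$, if it exists. The equations for $(g,h)$ therefore give (6.1).

Conversely, given (6.1), use $\alpha_g,\beta_h$ for these restrictions. Set $p_s(s)=p_s(s^+)=q_s(s)=1$ and $q_s(s^+)=-1$ for all $s$. For each cell set $p_g([g,h])=1$ and $q_h([g,h])=-\alpha_g\cdot\beta_h$. Each remaining entry $q_s(s')$ or $p_s(s')$ occurs in exactly one equation, as its only unknown and with nonzero coefficient. Solving for these entries gives a solution. ∎

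**Theorem 6.3.** *Deciding whether $I\perp\!\!\!\perp J\mid K$ is subgraphical over a DAG is $\forall\mathbb R$-complete. Deciding whether it is graphical is $\forall\mathbb R$-hard. Both problems are $\forall\mathbb R$-complete for triangle-free DAGs whose directed paths have at most two edges.*

*Proof.* A statement fails to be subgraphical exactly when some subgraph d-connects $I$ and $J$ given $K$ and is the support of parameters that satisfy the statement. With the subgraph, the parameters, $\Sigma$ and $\Sigma_{KK}^{-1}$ as unknowns, this is an existential condition of polynomial size. This proves membership. By Lemma 3.4(3), it remains to prove hardness of the subgraphical problem on the stated class.

Given an orthogonality system, form a DAG with the edges

- $k_r\leftarrow u_r\to a_r\leftarrow v_r\to b_r\leftarrow u'_r\to k'_r$ for $r\in S$;
- $a_s\to k_r$ for $r\in A_s\setminus\{s\}$, and $b_t\to k'_r$ for $r\in B_t\setminus\{t\}$;
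- $a_s\to k_{st}\leftarrow b_t$ for $(s,t)\notin Z$.

It belongs to the stated class. Let $I=\{a_s\}$ and $J=\{b_s\}$, and let $K$ consist of all $k_r$, $k_r'$ and $k_{st}$. The statement $I\perp\!\!\!\perp J\mid K$ says that the $I\times J$ block of $R=(\Sigma_{I\cup J\cup K,\,I\cup J\cup K})^{-1}$ vanishes.

To compute this block, put
$$\rho_r=X_{k_r}-\sum_s\lambda_{a_sk_r}X_{a_s},\qquad\rho'_r=X_{k'_r}-\sum_t\lambda_{b_tk'_r}X_{b_t}.$$
The quadruples $(X_{a_r},X_{b_r},\rho_r,\rho_r')$ and the errors $\epsilon_{k_{st}}$ are mutually independent, and together they form an invertible linear transform of $X_{I\cup J\cup K}$. The variables $\rho_r$ and $\rho_r'$ are independent. Given them, $(X_{a_r},X_{b_r})$ has mean $(\gamma_r\rho_r,\gamma_r'\rho_r')$ for some constants $\gamma_r,\gamma_r'$. Its conditional covariance matrix has off-diagonal entry
$$\sigma_{a_rb_r}=\omega_{v_r}\lambda_{v_ra_r}\lambda_{v_rb_r}.$$
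Let $d_r$ be the off-diagonal entry of the inverse of that matrix. Then $d_r=0$ exactly when $\sigma_{a_rb_r}=0$.

In the quadratic form of $R$, the only terms that mix $I$ with $J$ are
$$2d_r(X_{a_r}-\gamma_r\rho_r)(X_{b_r}-\gamma'_r\rho'_r)\qquad\text{and}\qquad\epsilon_{k_{st}}^2/\omega_{k_{st}}.$$
Define vectors supported in $A_s$ and $B_t$ by
$$p_s(s)=1,\quad p_s(r)=\gamma_r\lambda_{a_sk_r}\ \ (r\ne s),\qquad q_t(t)=d_t,\quad q_t(r)=d_r\gamma'_r\lambda_{b_tk'_r}\ \ (r\ne t).$$
Then
$$R_{a_sb_t}=p_s\cdot q_t+\begin{cases}0,&(s,t)\in Z,\\ \lambda_{a_sk_{st}}\lambda_{b_tk_{st}}/\omega_{k_{st}},&(s,t)\notin Z.\end{cases}\tag{6.2}$$

Suppose the system has no solution, and let $\Sigma\in\mathcal M$. The diagonal equations read $d_s+p_s(s^+)q_s(s^+)=0$, and $q_s(s^+)$ is a multiple of $d_{s^+}$. If one $d_s$ were nonzero, all would be, and $(p,q)$ would be a solution. So all $d_r$ and all $q_t$ vanish. Each path $a_r\leftarrow v_r\to b_r$ then has a zero coefficient, and by (6.2) so does each path $a_s\to k_{st}\leftarrow b_t$. Thus $G_\Sigma$ has no path from $I$ to $J$, and the statement is subgraphical.

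Suppose the system has a solution. Set all variances, and the coefficients of all edges in the first group, to one. Then every $d_r$, $\gamma_r$ and $\gamma_r'$ is nonzero. Rescale the vectors of the solution so that $p_s(s)=1$ and $q_t(t)=d_t$. Choose the coefficients in the second group to produce these vectors, and those in the third group to make (6.2) vanish. This gives $\Sigma\in\mathcal M$ whose support contains the active path $a_r\leftarrow v_r\to b_r$. So the statement is not subgraphical. Lemma 6.2 completes the proof. ∎

**Remark 6.4.** In this construction, $a_r\perp\!\!\!\perp b_r$ holds throughout $\mathcal M$ exactly when the system is unsolvable. Gaussian CI implication from a DAG and one set-valued statement is therefore also $\forall\mathbb R$-hard.

## 7. Discussion

Theorem 4.5 answers the decomposition question of [8] for every DAG and every statement $i\perp\!\!\!\perp j\mid K$. The test runs in polynomial time and expands no determinant. The sufficiency proof also constructs the DAGs in the union.

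For unions of subgraph models, the problem is polynomial when one side of the statement is a single node and $\forall\mathbb R$-complete in general. On triangle-free graphs the same holds for arbitrary unions. We have not determined the complexity of deciding whether $i\perp\!\!\!\perp J\mid K$ is graphical when $G$ has triangles.

## References

1. S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25 (1997), 505–541.
2. T. Boege. Incidence geometry in the projective plane via almost-principal minors of symmetric matrices. arXiv:2103.02589.
3. D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *Proc. UAI*, 1995.
4. D. M. Chickering. Optimal structure identification with greedy search. *J. Mach. Learn. Res.* 3 (2002), 507–554.
5. D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.
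6. J. Draisma. Partial correlation hypersurfaces in Gaussian graphical models. arXiv:1806.00320.
7. J. Draisma, S. Sullivant and K. Talaska. Positivity for Gaussian graphical models. *Adv. Appl. Math.* 50 (2013), 661–674.
8. M. Drton, L. Henckel, B. Hollering and P. Misra. Faithlessness in Gaussian graphical models. arXiv:2404.05306, April 2024.
9. B. Jones and M. West. Covariance decomposition in undirected Gaussian graphical models. *Biometrika* 92 (2005), 779–786.
10. E. J. Kim, A. de Mesmay and T. Miltzow. Representing matroids over the reals is $\exists\mathbb R$-complete. *Discrete Math. Theor. Comput. Sci.* 26:2 (2024), #10.
11. S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.
12. S. Lin, C. Uhler, B. Sturmfels and P. Bühlmann. Hypersurfaces and their singularities in partial correlation testing. *Found. Comput. Math.* 14 (2014), 1079–1116.
13. J. M. Peña. Factorization of the partial covariance in singly-connected path diagrams. arXiv:2002.05226.
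14. R. D. Shachter. Bayes-ball: the rational pastime. *Proc. UAI*, 1998.
15. S. Sullivant, K. Talaska and J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.* 38 (2010), 1665–1685.
16. C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41 (2013), 436–463.
17. T. Verma and J. Pearl. Equivalence and synthesis of causal models. *Proc. UAI*, 1990.

## Appendix A. Terminology

**Graphs.** We write $G[W]$ for an induced subgraph, $G-W$ for deletion of nodes, and $G\setminus e$ for deletion of an edge. The tail of $v\to w$ is $v$. Every node counts as its own ancestor and descendant, and $\operatorname{an}(W)$ is the set of ancestors of nodes in $W$. A sink is a node without children.

A walk may repeat nodes and edges, and a path may not. An occurrence of a node on a walk is a collider if two consecutive edges point into it. All other occurrences, including the ends, are non-colliders. A v-structure is a triple $a\to c\leftarrow b$ with $a,b$ distinct and nonadjacent. The skeleton is the underlying undirected graph, and the moral graph also joins any two nodes with a common child. A node is simplicial in a set $\tau$ if its neighbors in $\tau$ are pairwise adjacent.

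**Covariances.** The partial covariance is $\sigma_{uv\cdot K}=\sigma_{uv}-\Sigma_{uK}\Sigma_{KK}^{-1}\Sigma_{Kv}$. It vanishes if $u$ or $v$ lies in $K$. An empty determinant equals one, and $\lambda_{vw}=0$ if $v\to w$ is not an edge.
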